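# Almost Double Robustness of the Maxway CRT: A Shorter Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maxway conditional randomization test (CRT) of Li and Liu (2023) tests $X\perp\!\!\!\perp Y\mid Z$ by resampling $X$ given two summaries of $Z$. Its main guarantee bounds the type-I error inflation, for every test statistic, by the error of the resampling distribution plus twice a product of errors for $X\mid Z$ and $Y\mid Z$. The original proof compares three joint distributions and uses auxiliary copies of both variables. We give a proof that holds the response fixed and follows one bounded function with mean zero. It needs one averaging identity where the original needs two. As a result, the error for $Y\mid Z$ may be measured from any working model based on the summaries. We also show that the constant 2 is optimal, and that a conditional expectation left implicit in the original statement is necessary.

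## 1 Introduction

An association between an exposure $X$ and a response $Y$ may be due entirely to covariates $Z$ that influence both. The model-X CRT of Candès et al. (2018) tests this explanation by comparing the observed exposure with simulated ones. It is exact if the simulations come from the true distribution of $X\mid Z$, and it can reject too often if that distribution is estimated.

Li and Liu (2023) showed that information about $Y\mid Z$ can make up for such estimation error, a property they call almost double robustness. The purpose of this paper is to prove their theorem by a simpler argument.

### 1.1 Background

Let $\mathbf x,\mathbf y\in\mathbb R^n$ and $\mathbf Z\in\mathbb R^{n\times p}$ collect $n$ i.i.d. observations of $(X,Y,Z)$. The null hypothesis $X\perp\!\!\!\perp Y\mid Z$ gives

$$\mathbf x\perp\!\!\!\perp\mathbf y\mid\mathbf Z. \tag{1}$$

The analyst chooses functions $g$ and $h$, meant to summarize what $Z$ says about $Y$ and about $X$. We apply them row by row and write $W=(g(\mathbf Z),h(\mathbf Z))$. The analyst also supplies an estimate $\rho^n=\rho^n(\cdot\mid W)$ of the distribution of $\mathbf x$ given $W$. As in the theory of Li and Liu, these inputs are fixed. If they are learned from independent data, we condition on that data.

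> **Algorithm 1: The Maxway CRT (Li and Liu, 2023).**
>
> **Input:** data $(\mathbf y,\mathbf x,\mathbf Z)$, summaries $g,h$, distribution $\rho^n$, statistic $T$, and an integer $M\ge1$.
>
> **Resample:** given the data, draw $\mathbf x^{(1)},\dots,\mathbf x^{(M)}$ i.i.d. from $\rho^n(\cdot\mid W)$.
>
> **Output:**
> $$p_{\rm maxway}=\frac{1+\#\{m:T(\mathbf y,\mathbf x^{(m)},W)\ge T(\mathbf y,\mathbf x,W)\}}{M+1}.$$

Write $P_{\mathbf Z}$ and $Q_{\mathbf Z}$ for the distributions of $\mathbf x$ and of $\mathbf y$ given $\mathbf Z$. Write $\bar P$ and $\bar Q$ for their distributions given $W$; Li and Liu denote $\bar P$ by $\rho^{\star n}$. With $d_{\rm TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, their three errors are

$$\Delta_x=d_{\rm TV}(P_{\mathbf Z},\bar P),\qquad \Delta_y=d_{\rm TV}(Q_{\mathbf Z},\bar Q),\qquad \Delta_{x|g,h}=d_{\rm TV}(\bar P,\rho^n). \tag{2}$$

All maps are Borel maps between Euclidean spaces, so regular conditional distributions exist and these errors are measurable.

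### 1.2 Our contribution

We give a self-contained proof of Theorem 2 of Li and Liu (2023), with the same assumptions and constants. Their proof has four stages:

1. The type-I error inflation is bounded by a distance between two joint distributions of $(\mathbf x,\mathbf y)$. This is their Proposition 2.
2. A third joint distribution is inserted by the triangle inequality.
3. Auxiliary vectors $\check{\mathbf x}$ and $\check{\mathbf y}$ are introduced, and each of $(\mathbf x,\check{\mathbf y})$ and $(\check{\mathbf x},\mathbf y)$ is shown to have the distribution of $(\check{\mathbf x},\check{\mathbf y})$.
4. These two identities yield a four-term difference of probabilities, which is bounded uniformly over Borel subsets of $\mathbb R^{2n}$.

Our proof (Appendix A.2) consists of two inequalities for a single real-valued function. It compares no joint distributions and does not use $\check{\mathbf x}$ or $\check{\mathbf y}$. The two elementary facts it needs are proved in Appendix A.1.

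The identities in stage 3 say that $P_{\mathbf Z}$ averages to $\bar P$ and that $Q_{\mathbf Z}$ averages to $\bar Q$. We never use the second one. Our proof therefore gives a stronger theorem, in which $\bar Q$ is replaced by any distribution depending only on $W$, including those for which the second identity is false.

### 1.3 Related work

The closest work is Li and Liu (2023), and we are not aware of a proof of their theorem by other authors. We keep two of their ingredients. One is the usual rank argument for randomization tests, as in Candès et al. (2018). The other is the use of two successive total variation estimates to obtain a product. Their first stage adapts Theorem 4 of Berrett et al. (2020), who bound the rejection probability of a misspecified CRT given $(\mathbf y,\mathbf Z)$. We use the same conditioning, but keep part of the error with its sign so that it can cancel later. Cancellation of a mean-zero error is the standard mechanism behind double robustness (see, e.g., Chernozhukov et al., 2018), and we do not claim it as new.

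Related estimates appear in work on local permutation tests. Kim et al. (2022) compare a binned joint distribution with the product of its marginals. Chen et al. (2026, Lemma 7) use mixture decompositions to show that

$$d_{\rm TV}\Big(\tfrac12(P\times Q+P'\times Q'),\ \tfrac12(P\times Q'+P'\times Q)\Big)\le d_{\rm TV}(P,P')\,d_{\rm TV}(Q,Q').$$

This inequality could replace stage 4 above. That route would still use stages 1 and 2 and both averaging identities.

Niu et al. (2024) prove asymptotic double robustness of the CRT for a particular statistic. The theorem considered here holds in finite samples and for every statistic allowed by Algorithm 1.

## 2 Method

### 2.1 Motivation: a simple case

Suppose that $g$ and $h$ are constant and that $\rho^n=\bar P$. Fix a value $v$ of the response. Some values of $\mathbf Z$ make the test reject too often and others make it reject too rarely. These deviations average to zero, because averaging $P_{\mathbf Z}$ over $\mathbf Z$ gives exactly the resampling distribution. If $\mathbf y$ is independent of $\mathbf Z$, they still average to zero when $v$ is replaced by $\mathbf y$, and the test is valid.

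### 2.2 The excess rejection function

In general, fix $W$ and call the deviation $e_{\mathbf Z}(v)$. It is the change in the rejection probability at response $v$ when $\mathbf x$ is drawn from $P_{\mathbf Z}$ instead of $\bar P$. Its values lie in an interval of length $2\Delta_x$. Replacing $Q_{\mathbf Z}$ by $\bar Q$ makes the response independent of $\mathbf Z$ and moves a probability mass of $\Delta_y$. So the cancellation of Section 2.1 is restored at a cost of at most $2\Delta_x\Delta_y$.

## 3 Robustness of the Maxway CRT

### 3.1 Bound on type-I error inflation

**Theorem 1 (Type-I error bound: almost double robustness).** *Assume (1). For every statistic $T$, every $M\ge1$ and every $\alpha\in(0,1)$, almost surely,*

$$\mathbb P[p_{\rm maxway}\le\alpha\mid W]\le\alpha+2\,\mathbb E[\Delta_x\Delta_y\mid W]+\Delta_{x|g,h}. \tag{3}$$

*Moreover, (3) remains true if $\Delta_y$ is replaced by $d_{\rm TV}(Q_{\mathbf Z},\nu(\cdot\mid W))$ for any probability kernel $\nu$.*

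**Remark 1.** Li and Liu print (3) with $\Delta_x\Delta_y$ in place of $\mathbb E[\Delta_x\Delta_y\mid W]$. That product depends on all of $\mathbf Z$, while the left side depends only on $W$. The conditional expectation is what their argument yields, and Proposition 1 below shows that the inequality is false without it. Averaging (3) gives

$$\mathbb P[p_{\rm maxway}\le\alpha]\le\alpha+\mathbb E[2\Delta_x\Delta_y+\Delta_{x|g,h}],$$

which is the form they use to compare their test with the model-X CRT.

In the last assertion of Theorem 1, one may take $\nu$ to be a model for $\mathbf y$ given $g(\mathbf Z)$ fitted on independent data. The second factor in the product is then the estimation error of that model. The freedom to choose $\nu$ can also strictly improve the bound.

**Example 1.** Let $n=1$, let $g,h$ be constant, and let $\rho^n=\bar P$. Take $Z$ uniform on $\{-1,0,1\}$ and $Y=|Z|$. Let $X=Z$ if $Z\ne0$, and let $X$ be a fair random sign otherwise. Then $\Delta_x=|Z|/2$, and $\Delta_y=1/3$ when $Z\neq0$. The original bound thus allows an inflation of $2/9$. If $\nu$ is the point mass at $1$, the product vanishes identically, and Theorem 1 gives exact validity.

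### 3.2 A lower bound

**Proposition 1 (Lower bound).** *Let $\alpha=k/(M+1)$ for integers $1\le k\le M$, and let $0\le c<2$. There exist a null distribution and a statistic $T$, with $n=1$, constant $g,h$ and $\rho^n=\bar P$, such that*

$$\mathbb P[p_{\rm maxway}\le\alpha]>\alpha+c\,\mathbb E[\Delta_x\Delta_y]\qquad\text{and}\qquad\mathbb P[\Delta_x\Delta_y=0]=\tfrac13.$$

The first assertion shows that the constant 2 in (3) cannot be lowered for any $M$. The two together show that the conditional expectation cannot be removed. Without it, the right side of (3) would equal $\alpha$ with probability $1/3$, while the left side is a constant greater than $\alpha$.

## 4 Discussion

**Other tests.** The proof uses the form of the $p$-value only through Lemma A2. It therefore covers any test based on $(\mathbf x,\mathbf y,W)$ that has level $\alpha$ for each fixed response when $\mathbf x\sim\rho^n$. It also covers the transformed Maxway CRT of Li and Liu, since (1) still holds when $X$ is replaced by a function $R(X,Z)$.

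**Scope.** Theorem 1 concerns arbitrary statistics, with $g$, $h$ and $\rho^n$ chosen independently of the test sample. We do not revisit the separate bounds of Li and Liu for the inner-product and $\mathrm d_0$ statistics.

## Appendix A: Proofs

### A.1 Two standard lemmas

**Lemma A1.** *If $\mu,\nu$ are probability measures and a measurable function $f$ takes values in $[a,b]$, then $|\int f\,d(\mu-\nu)|\le(b-a)\,d_{\rm TV}(\mu,\nu)$.*

*Proof.* The integral equals $\int_a^b\{\mu(f>t)-\nu(f>t)\}\,dt$. ∎

For fixed $W$ and $u,v\in\mathbb R^n$, let $\phi(u,v)\in[0,1]$ be the probability, over the resamples alone, that $p_{\rm maxway}\le\alpha$ when $(\mathbf x,\mathbf y)=(u,v)$.

**Lemma A2.** *For every $v$, $\int\phi(u,v)\,\rho^n(du)\le\alpha$.*

*Proof.* When $u\sim\rho^n$, the observed statistic $t_0$ and the resampled statistics $t_1,\dots,t_M$ are i.i.d. Call an index $i$ extreme if $\#\{j:t_j\ge t_i\}\le\alpha(M+1)$. There are at most $\alpha(M+1)$ extreme indices, since the count for the one with the smallest $t_i$ includes them all. By symmetry, index $0$ is extreme with probability at most $\alpha$. This is the event that the test rejects. ∎

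### A.2 Proof of Theorem 1

Let $\Delta_y=d_{\rm TV}(Q_{\mathbf Z},\nu)$; the choice $\nu=\bar Q$ gives (2). Condition on $W$ throughout. Then $\rho^n$, $\bar P$ and $\nu$ are fixed measures. Since $W$ is a function of $\mathbf Z$, the tower property gives $\mathbb E[P_{\mathbf Z}]=\bar P$. Define

$$e_{\mathbf Z}(v)=\int\phi(u,v)\,(P_{\mathbf Z}-\bar P)(du).$$

For every $v$ we have $\mathbb E[e_{\mathbf Z}(v)]=0$, and $|e_{\mathbf Z}(v)|\le\Delta_x$ by Lemma A1.

By (1), $\mathbf x$ has distribution $P_{\mathbf Z}$ given $(\mathbf y,\mathbf Z)$. Using Lemma A1 to pass from $\bar P$ to $\rho^n$, and then Lemma A2, we get

$$\mathbb P[p_{\rm maxway}\le\alpha\mid\mathbf y,\mathbf Z]=\int\phi(u,\mathbf y)\,\bar P(du)+e_{\mathbf Z}(\mathbf y)\le\alpha+\Delta_{x|g,h}+e_{\mathbf Z}(\mathbf y). \tag{A1}$$

Given $\mathbf Z$, the function $e_{\mathbf Z}$ takes values in $[-\Delta_x,\Delta_x]$, so Lemma A1 gives

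$$\mathbb E[e_{\mathbf Z}(\mathbf y)\mid\mathbf Z]=\int e_{\mathbf Z}\,dQ_{\mathbf Z}\le\int e_{\mathbf Z}\,d\nu+2\Delta_x\Delta_y. \tag{A2}$$

Because $\nu$ is fixed, $\int e_{\mathbf Z}\,d\nu$ has mean zero by Fubini's theorem. Taking expectations in (A1) and (A2) proves (3). ∎

### A.3 Proof of Proposition 1

For $\varepsilon\in(0,1)$, put $s(t)=\operatorname{sign}(t)\,\mathbf 1\{|t|>1-\varepsilon\}$. Let $Z$ be uniform on $\{-1,0,1\}$. Given $Z$, draw $X$ with density $(1+Zs(t))/2$ on $[-1,1]$, and independently draw $Y\in\{-1,1\}$ with mean $Z$. The null hypothesis holds, $\bar P$ is uniform on $[-1,1]$, and $\bar Q$ is uniform on $\{-1,1\}$. Hence

$$\Delta_x=\varepsilon|Z|/2,\qquad\Delta_y=|Z|/2,\qquad\mathbb E[\Delta_x\Delta_y]=\varepsilon/6.$$

In particular, $\Delta_x\Delta_y=0$ with probability $1/3$.

Take $T=XY$. Given the data, the resampled statistics are i.i.d. uniform on $[-1,1]$. When $XY=t$, the test therefore rejects with probability

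$$\psi(t)=\mathbb P\big[\operatorname{Binom}(M,(1-t)/2)\le k-1\big].$$

This function is continuous, with $\psi(1)=1$ and $\psi(-1)=0$. Also $\frac12\int_{-1}^1\psi(t)\,dt=\alpha$, because the rank of one among $M+1$ i.i.d. continuous variables is uniform.

Since $s$ is odd, $XY$ has density $(1+s)/2$ given $Z=\pm1$. Given $Z=0$, it has density $1/2$. Its marginal density is thus $1/2+s/3$, and as $\varepsilon\to0$,

$$\mathbb P[p_{\rm maxway}\le\alpha]-\alpha=\frac13\int_{1-\varepsilon}^1\{\psi(t)-\psi(-t)\}\,dt=\frac{\varepsilon}{3}\,(1-o(1))=(2-o(1))\,\mathbb E[\Delta_x\Delta_y].$$

A sufficiently small $\varepsilon$ gives the claim. ∎
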